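# Log-Sum-Exp Limits for Adaptive Safety of Sampled-Data Robotic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive control barrier functions keep an uncertain robot safe if it starts far enough from its constraints. In continuous time, larger gains shrink this distance at will. We ask how far it can be shrunk when the torque is held over periods of length $\tau$. For $n$ joint limits, initial joint speeds at most $v$, and inertia bounds of ratio $\kappa>1$, the worst-case answer is a superlevel set of the log-sum-exp of the joint clearances, with sharpness
$$\lambda_\star=\frac{2}{\tau v}\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
For small $\tau$ and unlimited torque, a second order tuner is safe from one such set. If the inertia may be any constant matrix within the bounds, no deterministic controller is safe outside another. The two levels differ by $\tau v$ times a constant that depends only on $\kappa$, and not on $n$.

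## I. Introduction

A robot must respect its constraints before it has had time to learn its own dynamics. Control barrier functions (CBFs) [1] enforce constraints for a known model. Adaptive CBFs [2], [3] allow unknown parameters, provided that the initial safety margin is large compared with the inverse of the adaptation gain.

Mirtaba and Cohen [4] use high order tuners [5], which are inspired by accelerated optimization, to loosen this link between gains and initial conditions. For robots, they pair such a tuner with the Slotine–Li controller [6]. Their example merges joint limits into one barrier by the log-sum-exp construction of [7]. Their gain conditions place no bound on the sharpness of this barrier, and the initial margin they require vanishes as the gains grow. Their motivation, however, is that large gains are fragile. To compare controllers of different architectures, we measure gain by the sampling period that a controller tolerates.

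Other adaptive CBF designs [8] and sampled-data CBFs [9] give sufficient conditions for safety. Impossibility results are known for sampled stabilization [10], for the cost of controlling an unknown linear system [11], and for the regret of safe learning [12]. The closest work in technique concerns the number of matrix–vector products needed to solve a linear system, from Nemirovsky's bounds [13] to recent bounds for randomized algorithms [14], [15]. Those results concern Euclidean error. A safe controller faces a weaker demand: it only has to give each joint a push of the right sign before that joint's own deadline. We know of no earlier characterization of the deadlines that can be met.

In this paper, we show that inertia uncertainty forces the log-sum-exp shape in the worst case. There are three contributions.

1. For any manipulator family as in [4] with a compact parameter set, unlimited torque and small $\tau$, a second order tuner is safe from an explicit log-sum-exp set (Theorem 1).
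2. For the family of all constant inertia matrices within given bounds, no deterministic controller improves the level of that set by more than a constant independent of $n$ (Theorem 2). This covers tuners of every order, acceleration measurements, and inversion of the estimated inertia.
3. For the same family, we give an explicit bound that applies to small $n$ (Theorem 3).

## II. Preliminaries and Problem Formulation

**Robotic Systems.** Consider
$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)=u,\qquad q,u\in\mathbb R^n.\tag{1}$$
A *family* is a set of such systems, indexed by $\theta$ in a known compact set, with the following properties.

**Property 1.** $M(q)\dot r+C(q,\dot q)r+g(q)=Y(q,\dot q,r,\dot r)\theta$ for a known, locally Lipschitz $Y$.

**Property 2.** $M$ is symmetric and $\underline MI\preceq M(q)\preceq\overline MI$, where $\underline M>0$ and $\kappa:=\overline M/\underline M>1$.

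The *constant-inertia family* consists of $M\ddot q=u$ for all constant $M$ with Property 2, where $\theta$ lists the entries of $M$. It describes masses driven through a fixed linear transmission, and it has all the structural properties assumed in [4].

**Adaptive Safety.** The joint limits are $\mathcal Q=\{q:|q_i|\le q_m\text{ for all }i\}$. On $\mathcal Q$, define the clearances $d_i(q)=q_m-|q_i|$ and
$$h_\lambda(q)=-\frac1\lambda\log\sum_{i=1}^ne^{-\lambda d_i(q)}.$$
The barrier in [4] uses $q_m^2-q_i^2$, which equals $2q_md_i$ to first order near a limit. Under its gain conditions, [4, Thm. 5] gives safety in continuous time from
$$h(q_0)\ge\frac{\overline M\|s_0\|^2}{2\mu}+\frac{\|\tilde\vartheta_0\|^2}{2\mu\lambda_{\min}(\Gamma)}.\tag{2}$$
Here $s_0$ is the initial velocity error, $\tilde\vartheta_0$ bounds the parameter error, and $\Gamma$ is the adaptation gain. The constant $\mu$ can be increased by increasing the feedback gain.

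**Sampled Controllers.** We seek the best possible replacement for (2) when the torque is held.

**Definition 1.** A *sampled controller* is any deterministic rule that chooses $u_j\in\mathbb R^n$ from the history of $(q,\dot q)$ on $[0,j\tau]$ and applies it on $[j\tau,(j+1)\tau)$.

**Definition 2.** Fix $v>0$. A configuration $q_0\in\mathcal Q$ is *recoverable* if some sampled controller keeps $q(t)\in\mathcal Q$ for all $t\ge0$, for every member of the family and every $\|\dot q_0\|_\infty\le v$.

If $M\ddot q=u$ and $M$ is known, the torque $u_0=-M\dot q_0/\tau$ stops the robot in one period. The entire box $\min_id_i\ge\tau v/2$ is then recoverable.

Throughout, let
$$\rho=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad L=\log\rho,\qquad\lambda_\star=\frac{2L}{\tau v},\qquad\omega=\tfrac12\big(\underline M^{-1}-\overline M^{-1}\big).$$
A matrix $M$ has Property 2 exactly when
$$M^{-1}=\omega\big(\cosh(L)I-X\big),\qquad X=X^\top,\quad\|X\|\le1.\tag{3}$$
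Given $q_0$, put $t_i=d_i(q_0)/(\tau v)$ and $H=h_{\lambda_\star}(q_0)/(\tau v)$, so that
$$\sum_i\rho^{-2t_i}=\rho^{-2H}.\tag{4}$$

## III. A Safe Second Order Tuner

Orient each coordinate so that it increases away from the nearer limit. Write $q(t)=q_0+\tau v\,x(t/\tau)$ and $u=(v/\tau)\tilde u$. Then (1) becomes
$$x''=A\tilde u+\Delta,\qquad A=M(q_0)^{-1}.\tag{5}$$
By Properties 1 and 2, $\Delta=O(\tau)$ while $(x,x',\tilde u)$ stays in a fixed bounded set, uniformly in $\theta$ and $q_0$. The nearer limits read $t_i+x_i\ge0$.

The controller moves the robot along a vector $b$ that favors the joints with least clearance:
$$b_i=\frac1L\Big(\rho^{H-t_i}+\frac1{8\sqrt n}\Big).$$
By (4), $\|b\|\le9/(8L)$. Define the half-step prediction and the tracking error
$$\hat x_k=x(k)+\tfrac12x'(k),\qquad\xi_k=\cosh(kL)\,b+(k+\tfrac12)x'(0)-\hat x_k.$$
For a horizon $k_*\ge1$, the tuner starts from $U_{-1}=U_0=0$ and $U_1=b/\omega$, and sets
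$$U_{k+1}=2\cosh(L)U_k-U_{k-1}+\tfrac2\omega\xi_k\quad(1\le k<k_*),\qquad U_{k_*+1}=U_{k_*}.\tag{6}$$
This is the Chebyshev semi-iteration [16], with $U_k/\cosh(kL)$ estimating $M(q_0)b$. The torque is
$$\tilde u_k=\begin{cases}U_{k+1}-2U_k+U_{k-1},&0\le k\le k_*,\\-\underline M\big(x(k)-x(k_*+1)+x'(k)\big),&k>k_*.\end{cases}\tag{7}$$

**Theorem 1.** *For every family and all $q_m,v>0$, there are $k_*$ and $\tau_0>0$ such that, for $\tau\le\tau_0$, the controller (6)–(7) recovers every $q_0\in\mathcal Q$ with*
$$h_{\lambda_\star}(q_0)\ge\big(\tfrac12+\tfrac1L\big)\tau v.$$

*Proof.* Consider first the phase $k>k_*$. For an eigenvalue $a\in[1/\kappa,1]$ of $\underline MA$, the unperturbed sampled loop has characteristic polynomial $z^2-(2-\frac32a)z+1-\frac a2$. Its roots lie in the open unit disc. By compactness there is $R_0=R_0(\kappa)$ such that, for $s\ge k_*+1$,
$$\|x(s)-x(k_*+1)\|+\|x'(s)\|\le R_0\Big(\|x'(k_*+1)\|+\sup_{[k_*+1,s]}\|\Delta\|\Big).\tag{8}$$
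Choose $k_*$ so that $\cosh(k_*L)/(8L\sqrt n)\ge2+R_0(\sqrt n+2)$.

Now take $\Delta=0$ in the first phase, and put $\hat x_{-1}=-\frac12x'(0)$. Integrating (5) gives $x'(k)=\hat x_k-\hat x_{k-1}$ and $\hat x_{k+1}-2\hat x_k+\hat x_{k-1}=A\tilde u_k$. For $s\in[0,1]$ it also gives the convex combination
$$x(k+s)=\tfrac{(1-s)^2}2\hat x_{k-1}+\big(\tfrac12+s-s^2\big)\hat x_k+\tfrac{s^2}2\hat x_{k+1}.\tag{9}$$
Hence $\hat x_k=(k+\frac12)x'(0)+AU_k$ and $\xi_k=\cosh(kL)b-AU_k$. By (3) and (6),
$$\xi_0=b,\qquad\xi_1=Xb,\qquad\xi_{k+1}=2X\xi_k-\xi_{k-1}.$$
So $\xi_k=T_k(X)b$ for $k\le k_*$, where $T_k$ is the Chebyshev polynomial, and $\|\xi_k\|\le\|b\|$.

The inequality $e^y\ge1+y$ gives $\cosh(kL)\rho^{H-t_i}\ge1-\log2+L(k+H-t_i)$. Since $H\ge\frac12+\frac1L$, for $0\le k\le k_*$ we obtain
$$t_i+\hat x_{k,i}\ge t_i-k-\tfrac12+\cosh(kL)b_i-\|b\|\ge\frac1{6L}+\frac{\cosh(kL)}{8L\sqrt n}.$$
Also $t_i+\hat x_{-1,i}\ge1/L$ because $t_i\ge H$, and $\hat x_{k_*+1}=\hat x_{k_*}+x'(0)$. By (9), $t_i+x_i\ge1/(6L)$ on $[0,k_*+1]$. At the end of the phase,
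$$x'(k_*+1)=x'(0),\qquad t_i+x_i(k_*+1)\ge1+R_0(\sqrt n+2).$$

The first phase uses linear feedback, with data and horizon bounded independently of $\tau$ and $q_0$. Restoring $\Delta$ therefore changes its trajectory by $O(\tau)$. For small $\tau$, the nearer limits still hold, the final speed is at most $\sqrt n+1$, and every final clearance is at least $R_0(\sqrt n+2)$.

While $\|\Delta\|\le1$, (8) keeps the second phase within the nearer limits and in a bounded set independent of $\tau$. On that set $\|\Delta\|<1$ for small $\tau$, so this persists for all time. The farther limits are at scaled distance at least $q_m/(\tau v)$ and are never reached. ∎

The controller does not use the regressor. Its torques are of order $1/\tau$, and joint speeds may temporarily exceed $v$.

## IV. Limits of Adaptive Safety

We now show that no sampled controller does substantially better in the worst case.

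**Theorem 2.** *For every $\kappa>1$ there is $c(\kappa)$ such that the following holds for the constant-inertia family, for all $n,\tau,v,q_m$. Every recoverable $q_0$ satisfies*
$$h_{\lambda_\star}(q_0)\ge-c(\kappa)\,\tau v.$$

As in [13], an adversary builds $M$ while the controller runs. Here the adversary maintains a set $S$ of joints that have not accelerated at all. It keeps about a fraction $\rho^{-2}$ of their weight at each step, until one of them reaches its limit. The proof borrows the dilation of a contraction [17], exponential weights as in Spencer's tenure game [18], a Steinitz-type ordering [19], and systematic sampling [20].

Let $\mathcal H=\mathbb R^n\oplus\mathbb R^n\oplus\ell^2$, with elements $z=(z^+,z^-,z^0)$, and let $\iota u=(u,u,0)/\sqrt2$.

**Definition 3.** A *state* $(\mathcal K,F,S)$ consists of a finite-dimensional subspace $\mathcal K\subset\mathcal H$, a linear isometry $F:\mathcal K\to\mathcal K$ with $F^2=I$, and a set $S\subset\{1,\dots,n\}$, such that
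$$(Fz)_i^-=\rho z_i^+\qquad(z\in\mathcal K,\ i\in S).\tag{10}$$

Applying (10) to $Fz$ gives $(Fz)_i^+=z_i^-/\rho$. Therefore
$$(\iota^\top F\iota u)_i=\cosh(L)\,u_i\qquad(\iota u\in\mathcal K,\ i\in S).\tag{11}$$
In view of (3), this will mean that $u$ does not accelerate joint $i$.

Put $f=\rho^{-2}$, and define a quadratic form on $\mathcal H$ by
$$N_S(z)=\|z\|^2-\sum_{i\in S}\big[(z_i^+)^2+f(z_i^-)^2\big]\ge(1-f)\sum_{i\in S}(z_i^-)^2.\tag{12}$$
For $z\in\mathcal K$, (10) and (12) give
$$N_S(z)=N_S(Fz)\ge(\rho^2-1)\sum_{i\in S}(z_i^+)^2.\tag{13}$$
By (12) and (13), $N_S$ is positive definite on $\mathcal K$.

For weights $w_i>0$, the adversary maintains two conditions:
$$(z_i^+)^2\le\Lambda w_iN_S(z)\qquad(z\in\mathcal K,\ i\in S),\tag{14}$$
$$\sum_{i\in S}(w_i+\chi w_i^2)\ge1.\tag{15}$$

**Lemma 1.** *There are $\Lambda,\chi,\varepsilon>0$, depending only on $\rho$, with the following property. Suppose that a state satisfies (14)–(15) and $w_i\le\varepsilon$ on $S$. Then for every $u\in\mathbb R^n$ there is a state $(\mathcal K',F',S')$ satisfying (14)–(15) with weights $\rho^2w_i$, such that $\mathcal K'\supset\mathcal K+\mathbb R\iota u$, $F'$ extends $F$, and $S'\subset S$.*

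*Proof.* The constants $C_1,\gamma,\delta,\eta,\Lambda,C_2,R,\chi,\varepsilon$ are fixed in this order and depend only on $\rho$. We take $\varepsilon\le\min\{1/2,1/\chi\}$, so that $\psi_i:=w_i+\chi w_i^2\le2w_i\le1$. Shrinking $S$ preserves (10) and (14). We may therefore assume $1\le\sum_S\psi_i\le2$.

*Step 1: a formal extension.* If $\iota u\in\mathcal K$, replace it by any vector outside $\mathcal K$. Let $\zeta\in\mathcal K+\mathbb R\iota u$ be $N_S$-orthogonal to $\mathcal K$, with $\|\zeta\|=1$. For $i\in S$, put $p_i=\zeta_i^+$ and $\bar p_i=\zeta_i^-/\rho$. By (12),
$$\nu:=N_S(\zeta)=1-\|p\|^2-\|\bar p\|^2\ge(\rho^2-1)\|\bar p\|^2.\tag{16}$$

An element $y=(z,a,b)$ of $\mathcal K\times\mathbb R^2$ will represent $z+a\zeta+bF'\zeta$. Write $\bar y=(Fz,b,a)$, and define
$$\varphi_i(y)=z_i^++ap_i+b\bar p_i,\qquad Z_i(y)=\rho^2\varphi_i(y)^2+\varphi_i(\bar y)^2,$$
$$\Phi(y)=N_S(z)+\nu(a^2+b^2)+\sum_{i\in S}\big[\varphi_i(y)^2+\varphi_i(\bar y)^2\big].$$
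Then $\Phi(\bar y)=\Phi(y)$. When $b=0$,
$$\varphi_i(y)=(z+a\zeta)_i^+,\qquad\rho\,\varphi_i(\bar y)=(z+a\zeta)_i^-,\qquad\Phi(y)=\|z+a\zeta\|^2.\tag{17}$$

Let $|y|_0^2=N_S(z)+b^2$ and $|y|^2=|y|_0^2+a^2$. By (13) and (16), $\sum_SZ_i(y)\le C_1|y|^2$ for some $C_1$. Steps 2 and 3 find a set $S'$ that satisfies (15) with the new weights and for which
$$Q(y):=\Phi(y)-\sum_{i\in S'}Z_i(y)\ge\gamma|y|_0^2.\tag{18}$$

*Step 2: a fractional choice.* Separate the joints on which $\zeta$ is large relative to their weight:
$$\mathcal B=\{i\in S:p_i^2+\bar p_i^2>\eta w_i\},\qquad\mathcal G=S\setminus\mathcal B.$$
Put $Z=\sum_{\mathcal G}Z_i$ and $m=\nu+\sum_{\mathcal B}p_i^2\in[0,1]$. Then
$$(\Phi-fZ)(y)\ge E:=N_S(z)+\nu(a^2+b^2)+\sum_{\mathcal B}\varphi_i(y)^2+(1-f)\sum_S\varphi_i(\bar y)^2.$$

By (13) and (16), the vectors $z^+$, $(Fz)^+$, $a\bar p$ and $b\bar p$, restricted to $S$, have squared norm at most $E/(\rho^2-1)$. Solve for $bp_i$ in $\varphi_i(\bar y)$ on $S$, and for $ap_i$ in $\varphi_i(y)$ on $\mathcal B$. This bounds $b^2\|p\|^2$ and $a^2\sum_{\mathcal B}p_i^2$ by constant multiples of $E$. Since $\nu+\|p\|^2+\|\bar p\|^2=1$, we get $E\ge4\gamma(|y|_0^2+ma^2)$ for some $\gamma>0$ independent of $\eta$.

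Set $\delta=\min\{\gamma/C_1,1-f\}$ and $\bar f=f+\delta m\le1$. Then
$$(\Phi-\bar fZ)(y)\ge3\gamma\big(|y|_0^2+ma^2\big).\tag{19}$$
Take $\eta=4/(\delta(1-f))$. By (16),
$$\sum_{\mathcal B}\psi_i\le\frac2\eta\sum_{\mathcal B}(p_i^2+\bar p_i^2)\le\frac{2m}{\eta(1-f)}=\frac{\delta m}2.$$
Hence $\sum_{\mathcal G}w_i\ge1/4$. Moreover, the larger fraction $\bar f$ pays for discarding $\mathcal B$:
$$\frac{\bar f}f\sum_{\mathcal G}\psi_i\ge(1+\delta m)\Big(1-\frac{\delta m}2\Big)\ge1.\tag{20}$$
Define $\Lambda$ by $(\rho-1)\sqrt\Lambda=\sqrt{2\eta/\gamma}$.

*Step 3: rounding.* Let $e=(0,1,0)$ and $\sigma=\sum_{\mathcal G}w_i^2\le2\varepsilon$. By (16), $Z(e)\ge\sum_{\mathcal G}p_i^2\ge1-m/(1-f)$. Define lengths $l_i$ on $\mathcal G$, summing to one, as follows.

- Case A, $m\le(1-f)/2$. Here $Z(e)\ge1/2$, and we take $l_i=Z_i(e)/Z(e)$.
- Case B, $m>(1-f)/2$. We take $l_i$ proportional to $w_i$.

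For $i\in\mathcal G$, (14) gives $\varphi_i(y)^2\le(\Lambda+\eta)w_i|y|^2$. So there is $C_2$ such that, in both cases,
$$l_i\le C_2w_i,\qquad\|Z_i-l_iZ\|_{\mathrm F}\le C_2w_i,$$
where the Frobenius norm is taken with respect to $|\cdot|$.

The forms $Z_i-l_iZ$ sum to zero. We can therefore order them so that each has nonpositive inner product with the sum of its predecessors. Every partial sum then has norm at most $C_2\sqrt\sigma$.

Place arcs of lengths $l_i$, in this order, around a circle of length one. Put $R=16C_2^2/\gamma$, and take $\varepsilon$ small enough that $R\sigma+l_i\le f/2$. Choose a uniformly random arc of length $\bar f-R\sigma$, and let $S'$ consist of the joints whose arcs it contains. Then
$$\Pr(i\in S')=\bar f-R\sigma-l_i\ge f/2.$$
The set $S'$ is cyclically consecutive, so $D=\sum_{S'}(Z_i-l_iZ)$ has norm at most $2C_2\sqrt\sigma$. Since $\sum_{S'}l_i\le\bar f-R\sigma$, (19) gives
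$$Q(y)\ge3\gamma\big(|y|_0^2+ma^2\big)+R\sigma Z(y)-D(y).$$

In Case B, the first term is at least $\gamma|y|_0^2+\gamma(1-f)|y|^2$, so (18) holds for small $\varepsilon$. In Case A we have $D(e)=0$, and hence
$$|D(y)|\le2C_2\sqrt\sigma\big(2|a||y|_0+|y|_0^2\big)\le(\gamma+2C_2\sqrt\sigma)|y|_0^2+\tfrac14R\sigma a^2.$$
Also $Z(y)\ge\frac12Z(ae)-Z(y-ae)\ge\frac14a^2-C_1|y|_0^2$. The terms $\frac14R\sigma a^2$ cancel, and (18) again holds for small $\varepsilon$. Thus (18) holds for every outcome.

With the new weights, joint $i$ contributes $f^{-1}[\psi_i+(\rho^2-1)\chi w_i^2]$ to (15). By (20), the expected sum over $S'$ is at least
$$1-2\rho^2(R+C_2)\sigma+\tfrac12(\rho^2-1)\chi\sigma.$$
This equals one for $\chi=4\rho^2(R+C_2)/(\rho^2-1)$. Fix an outcome $S'$ for which the sum is at least one.

*Step 4: realization.* We construct a linear map $J:\mathcal K\times\mathbb R^2\to\mathcal H$ with $J(z,a,0)=z+a\zeta$ and $\|Jy\|^2=\Phi(y)$. For $i\in S'$, set
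$$(Jy)_i^+=\varphi_i(y),\qquad(Jy)_i^-=\rho\,\varphi_i(\bar y).$$
The remaining coordinates must then have squared norm $Q(\bar y)$. By (17), they already do on the hyperplane $b=0$. The form $y\mapsto Q(\bar y)$ is positive semidefinite, so some $y_*$ with $b=1$ is orthogonal to this hyperplane for that form. In the remaining coordinates, send $y_*$ to a vector of squared length $Q(\bar y_*)$ orthogonal to the image of the hyperplane. This defines $J$.

We have
$$N_{S'}(Jy)=\Phi(y)-\sum_{S'}\big[\varphi_i(y)^2+\varphi_i(\bar y)^2\big]\ge\max\{N_S(z),Q(y),Q(\bar y)\}.$$
By (18), this is at least each of $N_S(z)$, $\gamma a^2$ and $\gamma b^2$. In particular, $J$ is injective. Let $\mathcal K'$ be its image, and put $F'Jy=J\bar y$. Then $F'$ is an isometric involution that extends $F$ and satisfies (10) on $S'$. Finally, for $i\in S'\subset\mathcal G$,
$$|(Jy)_i^+|\le\sqrt{\Lambda w_iN_S(z)}+\sqrt{\eta w_i(a^2+b^2)}\le\big(\sqrt\Lambda+\sqrt{2\eta/\gamma}\big)\sqrt{w_iN_{S'}(Jy)}.$$
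The factor in parentheses equals $\rho\sqrt\Lambda$, which is (14) with weights $\rho^2w_i$. ∎

*Proof of Theorem 2.* Take $c(\kappa)=\log(1/\varepsilon)/(2L)$ and suppose $H<-c(\kappa)$. By (4), $\varepsilon\sum_i\rho^{-2t_i}>1$. Let every joint start at speed $v$ toward its nearer limit, and fix a sampled controller.

Start from $\mathcal K=\{0\}$ and $S=\{1,\dots,n\}$. At step $j$, use the weights $w_i=\varepsilon\rho^{2(j-t_i)}$. Conditions (14)–(15) hold at $j=0$. As long as $t_i\ge j$ for all $i\in S$, apply Lemma 1 to the controller's torque $u_j$, and move the robot with acceleration
$$\omega\big(\cosh(L)u_j-\iota^\top F'\iota u_j\big).$$
By (15), $S$ is never empty. So after some number $k$ of steps, some $i\in S$ has $t_i<k$.

Extend the final $F$ by zero on $\mathcal K^\perp$. Then $X=\iota^\top F\iota$ is a symmetric contraction, and (3) defines a member $M$ of the family. Since $F$ was only ever extended, this one robot produces the whole motion above. By (11), joint $i$ has zero acceleration on $[0,k\tau)$. It travels $k\tau v>d_i(q_0)$ and crosses its limit. ∎

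**Remark 1.** A hold is a particular time-varying input delay of at most $\tau$. Theorem 2 therefore also applies to every deterministic continuous-time controller that tolerates all such delays. For the controller of [4], no choice of gains or reference velocity avoids the bound.

Together, the two theorems determine the cost of a corner and the critical sharpness.

**Corollary 1.** *Consider the constant-inertia family.*

*(i) Let $d^\star$ be the infimum of those $d$ for which a configuration with all clearances equal to $d$ is recoverable. For all sufficiently small $\tau$,*
$$-c(\kappa)\le\frac{d^\star}{\tau v}-\frac{\log n}{2L}\le\frac12+\frac1L.$$

*(ii) Fix $a>1$ and $c'\ge0$. For all large $n$, and $\tau$ small enough given $n$, the set $\{h_{a\lambda_\star}\ge c'\tau v\}$ contains a configuration that is not recoverable.*

*Proof.* With equal clearances, $h_\lambda=d-(\log n)/\lambda$. Part (i) follows from Theorems 1 and 2. For (ii), take $d=\tau v\,(c'+\log n/(2aL))$. Then $H\to-\infty$ as $n\to\infty$, and Theorem 2 applies. ∎

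For large $\kappa$, the coefficient $1/(2L)$ is asymptotic to $\sqrt\kappa/4$.

The constant $c(\kappa)$ has not been optimized, so Theorem 2 is informative only for large $n$. The next bound is weaker asymptotically, but explicit. It adds a positivity constraint to the tridiagonal construction used for linear systems [13].

**Theorem 3.** *For the constant-inertia family and any integer $k\ge1$, a configuration is not recoverable if at least $2k\cosh^2(kL)$ joints have clearance below $k\tau v$.*

*Proof.* Taking $M$ block diagonal, we may assume that these are all $n$ joints. Orient them toward their nearer limits and start each at speed $v$.

The nodes $a_l=\omega(\cosh L-\cos(l\pi/k))$, $0\le l\le k$, lie in $[1/\overline M,1/\underline M]$. Their Lagrange polynomials $\ell_l$ have sign $(-1)^l$ at zero. Interpolating $a\mapsto T_k(\cosh L-a/\omega)$ thus gives $\sum_l|\ell_l(0)|=\cosh(kL)$.

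Give node $a_l$ the probability $|\ell_l(0)|/\cosh(kL)$. Let $P_0=1,P_1,\dots,P_k$ be the orthonormal polynomials of this measure. Let $B$ be its tridiagonal Jacobi matrix, whose eigenvalues are the nodes. Put $\beta_j=P_j(0)$, which is nonzero because zero lies outside the interval of the nodes. The three-term recurrence gives $(B\beta)_j=0$ for $j<k$. Computing the norm of evaluation at zero in both polynomial bases gives $\|\beta\|^2=\cosh^2(kL)$.

We choose orthonormal vectors $e_0=\mathbf 1/\sqrt n,e_1,\dots,e_k$ so that each $y_j=\sum_{i\le j}\beta_ie_i$ is entrywise nonnegative. On receiving $u_j$, where $j<k$, let
$$\mathcal U=\operatorname{span}(e_0,\dots,e_j,u_0,\dots,u_j).$$
The polytope $\{y\ge0:y-y_j\perp\mathcal U\}$ has a vertex $\hat y$ with at most $2k$ nonzero entries, and these sum to $\sqrt n$. Hence $\|\hat y\|^2\ge n/(2k)\ge\|\beta\|^2$. Since $y_j\in\mathcal U$,
$$\|\hat y-y_j\|^2=\|\hat y\|^2-\|y_j\|^2\ge\beta_{j+1}^2.$$
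Take $e_{j+1}=\operatorname{sign}(\beta_{j+1})(\hat y-y_j)/\|\hat y-y_j\|$. Then $y_{j+1}$ lies between $y_j$ and $\hat y$, so it is nonnegative.

With $V=[e_0,\dots,e_k]$, set $M^{-1}=VBV^\top+\underline M^{-1}(I-VV^\top)$. Because $B$ is tridiagonal and $e_l\perp u_j$ for $l>j$, the response $M^{-1}u_j$ involves only $e_0,\dots,e_{j+1}$. The construction is therefore consistent with the controller's observations.

Finally, $M^{-1}y_k$ is a multiple of $e_k$, so $y_k^\top M^{-1}u_j=0$ for all $j<k$. The $y_k$-weighted average displacement at time $k\tau$ is thus $k\tau v$, and some joint has crossed its limit. ∎

## V. Numerical Examples

The following examples evaluate the bounds for the constant-inertia family with small $\tau$.

**Equal Clearances.** The table gives bounds on $d^\star/(\tau v)$. With known inertia, $0.5$ suffices in every row.

| $\kappa$ | $n$ | Necessary (Theorem 3) | Sufficient (Theorem 1) |
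|---|---|---|---|
| 250 | 7 | 3 | 16.1 |
| 25 | 30 | 3 | 7.2 |
| 25 | 1000 | 6 | 11.5 |

**Staggered Clearances.** Let $\kappa=9$, so that $\rho=2$. For $t=1,\dots,T$, place $4^t$ joints at clearance $(t+t_0)\tau v$. A robot consisting of any one of these groups is recoverable with $t_0=2$. For the whole robot, $H=t_0-\log_4T$, so the least workable $t_0$ is $\log_4T+O(1)$. Groups with very different deadlines therefore still compete for the same samples.

## VI. Conclusions

For deterministic sampled control with unlimited torque and a small period, the worst-case set of recoverable configurations is a log-sum-exp set, up to a shift in level that is independent of the number of joints. Its sharpness is set by the convergence rate of accelerated optimization, and a second order tuner attains it. The lower bounds use arbitrary constant inertia matrices. They do not cover randomized controllers, and families with more structure, such as serial arms with known kinematics, may allow larger sets.

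## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, 2017.

[2] A. J. Taylor and A. D. Ames, "Adaptive safety with control barrier functions," *Proc. ACC*, 2020.

[3] B. T. Lopez, J.-J. E. Slotine, and J. P. How, "Robust adaptive control barrier functions: An adaptive and data-driven approach to safety," *IEEE Control Syst. Lett.*, 2021.

[4] M. Mirtaba and M. H. Cohen, "High order tuners for adaptive safety of robotic systems," arXiv:2604.14308, 2026.

[5] J. E. Gaudio, A. M. Annaswamy, M. A. Bolender, E. Lavretsky, and T. E. Gibson, "A class of high order tuners for adaptive systems," *IEEE Control Syst. Lett.*, 2021.

[6] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, 1987.

[7] T. G. Molnar and A. D. Ames, "Composing control barrier functions for complex safety specifications," *IEEE Control Syst. Lett.*, 2023.

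[8] M. Kamaldar, "Composite adaptive control barrier functions for safety-critical systems with parametric uncertainty," arXiv:2601.17683, 2026.

[9] J. Breeden, K. Garg, and D. Panagou, "Control barrier functions in sampled-data systems," *IEEE Control Syst. Lett.*, 2022.

[10] F. Xue and L. Guo, "On limitations of the sampled-data feedback for nonparametric dynamical systems," *J. Syst. Sci. Complex.*, 2002.

[11] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," *Proc. COLT*, 2021.

[12] V. Saligrama, "When can safe controllers adapt? Information before commitment," arXiv:2607.16895, 2026.

[13] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, 1992.

[14] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[15] O. Shamir, "A simple complexity lower bound for solving $Ax=b$," arXiv:2609.10874, 2026.

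[16] G. H. Golub and R. S. Varga, "Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods," *Numer. Math.*, 1961.

[17] P. R. Halmos, "Normal dilations and extensions of operators," *Summa Brasil. Math.*, 1950.

[18] J. Spencer, "Randomization, derandomization and antirandomization: Three games," *Theoret. Comput. Sci.*, 1994.

[19] M. I. Kadets and V. M. Kadets, *Series in Banach Spaces*. Birkhäuser, 1997.

[20] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, 1949.
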